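# Kept or Dropped: A Short Proof of the One-Step Error Bound for Action-Token Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

An action-token policy is trained with a reconstruction loss and a teacher-forced log-loss, and is deployed with a decoding rule that neither loss involves. The one-step error decomposition of Chen et al. (2026) relates the two losses to the deployed error. Its proof treats three decoding rules separately, using Jensen's inequality, Markov's inequality and an estimate of a restricted mean. We replace these arguments by one observation about a single demonstration: **either decoding keeps every target token, and the target loses no probability, or it drops one, and the target had probability at most one half**. This proves the full theorem in a few lines. It also lowers the constant for truncated sampling from $1+1/(2\log 2)$ to the optimal $1/\log 2$, and to $1$ for top-$k$ sampling with $k\ge2$. We include a direct proof of the paper's second theoretical result, on preconditioning in a linear tokenizer.

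## 1 Introduction

Autoregressive robot policies predict token sequences, which a detokenizer turns into actions. If the prediction equals the encoding of the expert action, the only error is the tokenizer's reconstruction error. Otherwise the error depends on what the wrong sequence decodes to. The main theorem of Chen et al. (2026, Result 1 and Proposition C.1) makes this quantitative:

$$
\text{deployed error}\;\le\;\text{reconstruction loss}+c_{\mathrm{dec}}\times\text{log-loss}\times\text{mismatch severity}.
$$

It covers sampling, mode-seeking and truncated sampling, and it motivates both parts of their training method, ProAct.

The work in the theorem lies in bounding the probability of a mismatch. The original proof does this at the level of averages over the data. It uses Jensen's inequality for sampling and Markov's inequality for mode-seeking. For truncated sampling it combines both with a lower bound on the mean target probability over the event that this probability exceeds $1/2$. This leads to the question: **can one argument handle every decoding rule?**

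It can, if the average is taken last. This note contributes the following:

- We prove the theorem at full strength from a single pointwise inequality. The only analytic fact needed is $1-s\le-\log s$. The complete proof is Appendix A.1.
- We read off the optimal constant for each of the three classes of rules, and a smaller constant for the usual top-$k$ and nucleus samplers (Appendix A.2).
- We prove Result 2 of Chen et al. (their Proposition D.7 and Corollary D.10) directly from its assumptions, so that both of their headline results are covered (Appendix B).

## 2 Related Work

**Error Analysis for Tokenized Policies.** The setting, the statements reproved here, and the split into matched and mismatched predictions are due to Chen et al. (2026). Theirs is the only earlier proof of the full theorem that we know. It already uses the threshold $1/2$ and the fact that renormalization favors retained tokens. We apply these two facts to one demonstration and to all rules at once, which makes the remaining estimates unnecessary.

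**Decoding Rules.** Top-$k$ sampling (Fan et al., 2018) and nucleus sampling (Holtzman et al., 2020) are the standard truncation schemes. Welleck et al. (2020) treat them together with greedy search as rules that exclude tokens, and use the monotonicity of renormalization to prove termination guarantees. Huang et al. (2024, Proposition 3.1) show that greedy decoding recovers any sequence of probability greater than $1/2$, and that this threshold is tight.

**Surrogate Losses and Preconditioning.** Bounding an error indicator by a loss and then averaging is classical in classification. See Bartlett et al. (2006) for the theory of surrogate losses and Lapin et al. (2016) for top-$k$ error. In particular, it is folklore that the base-two log-loss dominates the zero-one loss. Our lemma extends that argument to randomized, truncated decoding of sequences. The update analyzed in Appendix B is the activation preconditioning of Zhang et al. (2026), which uses the input factor of K-FAC (Martens and Grosse, 2015). Our proofs do not invoke any result from these papers.

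## 3 Preliminaries

Let $(O,A)$ be a random observation and expert action chunk, with $A\in\mathbb R^{H\times d_a}$. A tokenizer $\mathcal T$ maps chunks to $[K]^L$, and a detokenizer $\mathcal D$ maps token sequences to chunks. Errors are measured in the norm $\|a\|=\|a\|_1/(Hd_a)$, and logarithms are natural. The target sequence is $C^\star=\mathcal T(A)$, to which the autoregressive model $p_\psi$ assigns probability

$$
s=p_\psi(C^\star\mid O)=\prod_{i=1}^{L}p_\psi(c_i^\star\mid c_{<i}^\star,O). \tag{1}
$$

The two training losses are

$$
\mathcal L_{\mathrm{tok}}=\mathbb E\|\mathcal D(C^\star)-A\|,
\qquad
\mathcal L_{\mathrm{AR}}=\mathbb E[-\log s].
$$

The deployed policy draws $\widehat C\sim p_\psi^{\mathrm{dec}}(\cdot\mid O)$, independently of $A$ given $O$. There are three classes of decoding rules, with ties broken arbitrarily:

- *Sampling* draws from $p_\psi$ itself.
- *Mode-seeking* returns either the token-wise greedy sequence or an exact maximizer of $p_\psi(\cdot\mid O)$, whether found by beam search or otherwise.
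- *Truncated sampling* keeps, at each prefix, a set of tokens that includes a most probable one. It samples from the model conditional renormalized on that set.

The match probability is $p_{\mathrm m}=p_\psi^{\mathrm{dec}}(C^\star\mid O)$, with mean $\bar p=\mathbb E[p_{\mathrm m}]=\Pr(\widehat C=C^\star)$. Writing $e=\|\mathcal D(\widehat C)-A\|$, define the deployed error, its matched part, and the mismatch severity by

$$
J_E=\mathbb E[e],\qquad
\overline{\mathcal E}_{=}=\mathbb E\big[e\,\mathbf 1\{\widehat C=C^\star\}\big],\qquad
M_{\ne}=\mathbb E\big[e\mid\widehat C\ne C^\star\big].
$$

Quantities conditioned on a null event are set to zero, and $0\cdot\infty=0$.

## 4 What Does the Bound Need?

### 4.1 A Target Is Either Kept or Dropped

All three decoding rules are forms of truncated sampling. Truncation can harm the target only by dropping one of its tokens, and a dropped token has a rival that is at least as probable. Each demonstration harmed in this way has therefore already paid at least $\log 2$ in loss.

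> **Result 1 (informal; Proposition A.1).** On every demonstration, the mismatch probability is at most the log-loss measured in bits, under any of the three rules. Under sampling, it is at most the log-loss in nats. Averaging gives the one-step error bound.

The pointwise view also explains the larger constant in the original proof. For truncated sampling, that proof establishes $1-\bar p\le\mathbb E[1-s]+\tfrac12\Pr(s\le\tfrac12)$ and bounds each term using the whole of $\mathcal L_{\mathrm{AR}}$, so two constants are added. Our two cases are disjoint, so only the larger of their constants is needed.

**Table 1:** The constant $c_{\mathrm{dec}}$. In the first three rows, our values cannot be lowered (Corollary A.3).

| Decoding rule | Chen et al. (2026) | This note |
|---|---|---|
| Sampling | $1$ | $1$ |
| Mode-seeking | $1/\log2$ | $1/\log2$ |
| Truncated sampling | $1+1/(2\log2)\approx1.72$ | $1/\log2\approx1.44$ |
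| Top-$k$, $k\ge2$ | $1+1/(2\log2)$ | $1$ |
| Nucleus, kept mass $\ge1-\exp(-1)$ | $1+1/(2\log2)$ | $1$ |

### 4.2 The Linear Tokenizer Reduces to One Scalar

Chen et al. also show that preconditioning makes the tokens of a linear encoder more predictable. In their comparison, the training iterates stay on one line, and token entropy depends only on the distance from the optimum along that line.

> **Result 2 (informal; Proposition B.1 and Corollary B.2).** At noise level $\sigma$, weight placed in pure-noise directions costs order $\sigma^2$ in regression loss but order $\sigma$ in conditional token entropy. Preconditioning shrinks this weight faster than gradient descent, and gives strictly lower entropy after every step.

The simplification here is more modest. One orthogonality identity replaces the matrix normal equations and the spectral decomposition. The standard layer-cake representation replaces the separate estimates near to and far from the token boundary.

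## 5 Conclusions

The one-step error bound follows from asking whether decoding keeps or drops the target of each demonstration. This gives one proof for all three rules, with optimal constants. As in the original theorem, the bound concerns a single prediction under the expert distribution, and it leaves mismatch severity uncontrolled.

## References

- P. L. Bartlett, M. I. Jordan, and J. D. McAuliffe. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101:138–156, 2006.
- H. Chen, J. Ji, S. Wheeler, K. C. Stocking, and M. Walter. Beyond reconstruction: What matters in action tokenization for robot policies? arXiv:2610.09170, 2026.
- A. Fan, M. Lewis, and Y. Dauphin. Hierarchical neural story generation. *ACL*, 2018.
- A. Holtzman, J. Buys, L. Du, M. Forbes, and Y. Choi. The curious case of neural text degeneration. *ICLR*, 2020.
- A. Huang, A. Block, D. J. Foster, D. Rohatgi, C. Zhang, M. Simchowitz, J. T. Ash, and A. Krishnamurthy. Self-improvement in language models: The sharpening mechanism. arXiv:2412.01951, 2024.
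- M. Lapin, M. Hein, and B. Schiele. Loss functions for top-k error: Analysis and insights. *CVPR*, 2016. arXiv:1512.00486.
- J. Martens and R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. *ICML*, 2015.
- S. Welleck, I. Kulikov, J. Kim, R. Y. Pang, and K. Cho. Consistency of a recurrent language model with respect to incomplete decoding. *EMNLP*, 2020. arXiv:2002.02492.
- T. T. Zhang, A. Shah, Y. Zhang, V. Zhang, N. Matni, and M. Simchowitz. Double preconditioning (DoPr): Optimization for test-time performance, not validation loss. arXiv:2606.06418, 2026.

# Appendices

## A One-Step Error Decomposition

### A.1 Statement and Proof

**Proposition A.1 (One-step error decomposition).** *For any deployed distribution,*

$$
J_E=\overline{\mathcal E}_{=}+(1-\bar p)M_{\ne},
\qquad
\overline{\mathcal E}_{=}\le\mathcal L_{\mathrm{tok}}. \tag{2}
$$

*Let $c_{\mathrm{dec}}=1$ for sampling, and let $c_{\mathrm{dec}}=1/\log2$ for mode-seeking and truncated sampling. Then*

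$$
1-\bar p\le c_{\mathrm{dec}}\mathcal L_{\mathrm{AR}},
\qquad
J_E\le\mathcal L_{\mathrm{tok}}+c_{\mathrm{dec}}\mathcal L_{\mathrm{AR}}M_{\ne}. \tag{3}
$$

Since $1/\log2<1+1/(2\log2)$, this contains Proposition C.1 of Chen et al. (2026).

*Proof.* Split $\mathbb E[e]$ according to whether $\widehat C=C^\star$. On that event $e=\|\mathcal D(C^\star)-A\|$, which gives (2). The first bound in (3) is the expectation of Lemma A.2 below. Inserting it in (2) gives the second. ∎

**Lemma A.2 (Kept or dropped).** *For every pair $(O,A)$, we have $1-p_{\mathrm m}\le c_{\mathrm{dec}}\,(-\log s)$.*

*Proof.* Each rule is a truncated sampler. Sampling keeps all tokens, greedy decoding keeps one, and taking an exact mode is greedy decoding with the whole sequence read as a single token from $[K]^L$. Assume $s>0$, since otherwise the claim is trivial, and inspect each target token $c_i^\star$ at its prefix $c^\star_{<i}$.

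*Every target token is kept.* Renormalization decreases no factor in (1), so $p_{\mathrm m}\ge s$ and

$$
1-p_{\mathrm m}\le1-s\le-\log s.
$$

*Some target token is dropped.* A different token is at least as probable, so the corresponding factor in (1) is at most $1/2$. Hence $s\le1/2$ and

$$
1-p_{\mathrm m}\le1\le\frac{-\log s}{\log2}.
$$

Under sampling only the first case occurs. For the other rules, $1/\log2>1$ covers both. ∎

This completes the proof of the main theorem.

### A.2 Best Constants

**Corollary A.3.** *(i) The bounds (3) hold with $c_{\mathrm{dec}}=1$ for top-$k$ sampling with $k\ge2$, and for nucleus sampling that keeps mass at least $1-\exp(-1)$. (ii) For each of the three classes in Proposition A.1, neither bound in (3) holds in general with a smaller constant.*

*Proof.* (i) A token dropped by top-$k$ sampling has $k$ rivals that are at least as probable, so its probability is at most $1/(k+1)<\exp(-1)$. A token dropped by nucleus sampling has probability at most the discarded mass, which is at most $\exp(-1)$. The second case of Lemma A.2 therefore has $1\le-\log s$.

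(ii) Take $K=2$, $L=1$, $A\equiv0$, $\mathcal T\equiv1$, $\mathcal D(1)=0$ and $\|\mathcal D(2)\|=1$. Let $p_\psi(1\mid O)=s\in(0,1)$ be constant, so that $\mathcal L_{\mathrm{tok}}=0$ and $\mathcal L_{\mathrm{AR}}=-\log s$. Whenever $\bar p<1$ we have $M_{\ne}=1$, and both bounds in (3) read $1-\bar p\le-c_{\mathrm{dec}}\log s$.

Sampling has $\bar p=s$, and letting $s\uparrow1$ forces $c_{\mathrm{dec}}\ge1$. Greedy decoding belongs to both other classes and has $\bar p=0$ for $s<1/2$. Letting $s\uparrow1/2$ forces $c_{\mathrm{dec}}\ge1/\log2$. ∎

### A.3 Benign and Uncontrolled Mismatches

The informal Result 1 of Chen et al. also describes the factor $M_{\ne}$. For completeness we record their two observations about it, which we do not simplify.

Let $\mathcal A$ be the support of $A$, and let $\mathcal C_{\mathrm{seen}}$ be the set of sequences that $C^\star$ takes with positive probability. Let $R_{\mathrm{rec}}=\sup_{a\in\mathcal A}\|\mathcal D(\mathcal T(a))-a\|$, and let $D_{\mathcal A}$ be the diameter of $\mathcal A$.

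**In-support mismatches.** If $\widehat C\in\mathcal C_{\mathrm{seen}}$, then $\widehat C=\mathcal T(a)$ for some $a\in\mathcal A$. The triangle inequality gives $e\le R_{\mathrm{rec}}+\|a-A\|$. Call the mismatch *benign* if $a$ can be chosen in a prescribed tolerance region lying within distance $\rho_0$ of $A$.

Conditionally on a mismatch, let $\alpha$ and $\alpha_{\mathrm b}$ be the probabilities of the in-support and benign cases. Put $M_{\mathrm{out}}=\mathbb E[e\mid\widehat C\notin\mathcal C_{\mathrm{seen}}]$. Then (3) yields

$$
J_E\le\mathcal L_{\mathrm{tok}}+c_{\mathrm{dec}}\mathcal L_{\mathrm{AR}}
\Big[\alpha_{\mathrm b}(R_{\mathrm{rec}}+\rho_0)+(\alpha-\alpha_{\mathrm b})(R_{\mathrm{rec}}+D_{\mathcal A})+(1-\alpha)M_{\mathrm{out}}\Big].
$$

**Off-support mismatches.** Suppose $\Pr(\widehat C\notin\mathcal C_{\mathrm{seen}})>0$, and add a fixed chunk of norm $R$ to $\mathcal D(C)$ for every $C\notin\mathcal C_{\mathrm{seen}}$. Both losses and the law of $\widehat C$ are unchanged. On the off-support event, $e\to\infty$ as $R\to\infty$, so $M_{\mathrm{out}}\to\infty$ by Fatou's lemma. Thus the two losses alone cannot bound mismatch severity.

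## B Preconditioning and Irreducible Policy Loss

**Assumptions.** We use the linear model of Chen et al. (2026, Appendix D.1). Their objective is a sum over encoder rows, and both updates act row by row, so it suffices to treat one row $w$.

**(A1) Subspace model.** $A=g(O)+\xi\in\mathbb R^d$ has finite second moment, where $\xi\sim\mathcal N(0,\sigma^2I)$ is independent of $O$ and $\sigma>0$. The smallest subspace containing $g(O)$ almost surely is $\mathcal S\subsetneq\mathbb R^d$, with orthogonal projection $P_{\mathcal S}$.

**(A2) Binary token.** $c_w=\mathbf 1\{w^\top A>\beta\}$ for a fixed threshold $\beta$.

**(A3) Fixed-target regression.** The loss is $\ell(w)=\frac12\mathbb E(w^\top A-Z)^2$, where $Z$ is a bounded function of $P_{\mathcal S}A$. This includes their target, which is a coordinate of the embedding of the code whose reconstruction is nearest to $P_{\mathcal S}A$.

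Write $\mathbb H$ for entropy and set $\varphi(y)=h_2(\Phi(y))$, where $h_2$ is the binary entropy function and $\Phi$ is the standard normal distribution function.

**Step 1: The two costs of noise-subspace weight.** Decompose $w=v+u$ with $v\in\mathcal S$ and $u\in\mathcal S^\perp$. When $v\ne0$, set

$$
X=\frac{v^\top g(O)-\beta}{\|v\|_2},
\qquad
\kappa=\sqrt{1+\frac{\|u\|_2^2}{\|v\|_2^2}}.
$$

Given $O$, the variable $(w^\top A-\beta)/\|v\|_2$ has law $\mathcal N(X,\sigma^2\kappa^2)$, so $\Pr(c_w=1\mid O)=\Phi(X/(\sigma\kappa))$. Since $\varphi$ is even, we recover the entropy formula of Chen et al.:

$$
\mathbb H(c_w\mid O)=\mathbb E\,\varphi\!\left(\frac{|X|}{\sigma\kappa}\right). \tag{4}
$$

On $[0,\infty)$, the function $\varphi$ is continuous and decreases strictly from $\log2$ to $0$. It is integrable there, because $h_2(p)\le3\sqrt p$ and $\Phi(-y)\le\exp(-y^2/2)$.

**Proposition B.1 (Chen et al., Proposition D.7).** *Under (A1)–(A3),*

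$$
\ell(v+u)-\ell(v)=\tfrac12\sigma^2\|u\|_2^2. \tag{5}
$$

*Suppose also that $v\ne0$ and that $X$ has a density $f$ that is continuous and positive at zero. Put $C_0=2f(0)\int_0^\infty\varphi(y)\,dy>0$. As $\sigma\to0$ with $v$, $u$, $\beta$ and the law of $g(O)$ fixed,*

$$
\mathbb H(c_w\mid O)=C_0\sigma\kappa+o(\sigma),
\qquad
\mathbb H(c_w\mid O)-\mathbb H(c_v\mid O)=C_0\sigma(\kappa-1)+o(\sigma).
$$

*Proof.* The variable $u^\top A=u^\top\xi$ has mean zero and variance $\sigma^2\|u\|_2^2$. It is independent of $P_{\mathcal S}A$, and hence of $v^\top A-Z$. Expanding the square gives (5).

Let $Y>0$ be independent of $X$, with $\Pr(Y>y)=\varphi(y)/\log2$ for $y\ge0$. Then $(\log2)\,\mathbb EY=\int_0^\infty\varphi<\infty$. With $F(x)=\Pr(|X|<x)$ and $t=\sigma\kappa$, formula (4) becomes

$$
\mathbb H(c_w\mid O)=(\log2)\Pr(|X|<tY)=(\log2)\,\mathbb E F(tY).
$$

The ratio $F(x)/x$ tends to $2f(0)$ as $x\downarrow0$. Since $F\le1$, this ratio is bounded on $(0,\infty)$, so $F(tY)/t$ is at most a constant times $Y$. Dominated convergence gives $\mathbb H(c_w\mid O)/t\to C_0$. Subtracting the case $u=0$ gives the second expansion. ∎

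**Step 2: Both updates rescale the noise-subspace weight.** Let $\Sigma=\mathbb E[AA^\top]\succeq\sigma^2I$ have largest eigenvalue $\gamma$. The loss has a unique minimizer $w_\star$, and $\nabla\ell(w)=\Sigma(w-w_\star)$. For a ridge parameter $\rho>0$ and a common fastest-direction speed $\eta\in(0,1)$, gradient descent and activation preconditioning are

$$
\text{GD: }\;w\mapsto w-\frac{\eta}{\gamma}\nabla\ell(w),
\qquad
\text{AP: }\;w\mapsto w-\frac{\eta(\gamma+\rho)}{\gamma}(\Sigma+\rho I)^{-1}\nabla\ell(w).
$$

**Corollary B.2 (Chen et al., Corollary D.10).** *Assume (A1)–(A3), $\sigma^2<\gamma$ and $w_\star\ne0$. Start both rules at $w_\star+u_0$ with $0\ne u_0\in\mathcal S^\perp$. After $T$ steps the weight is $w_\star+\theta^Tu_0$, where*

$$
\theta_{\mathrm{GD}}=1-\frac{\eta\sigma^2}{\gamma},
\qquad
\theta_{\mathrm{AP}}=1-\frac{\eta\sigma^2(\gamma+\rho)}{\gamma(\sigma^2+\rho)},
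\qquad
0<\theta_{\mathrm{AP}}<\theta_{\mathrm{GD}}<1.
$$

*If $\Pr(w_\star^\top g(O)\ne\beta)>0$, the resulting tokens satisfy $\mathbb H(c_T^{\mathrm{AP}}\mid O)<\mathbb H(c_T^{\mathrm{GD}}\mid O)$ for every $T\ge1$.*

*Proof.* By (5), the minimizer $w_\star$ lies in $\mathcal S$. For $u\in\mathcal S^\perp$ we have $\Sigma u=\mathbb E[A\,\xi^\top u]=\sigma^2u$, so each rule sends $w_\star+u$ to $w_\star+\theta u$ with the stated $\theta$. The ordering of the factors follows from $1<(\gamma+\rho)/(\sigma^2+\rho)<\gamma/\sigma^2$.

Both iterates have $v=w_\star$, and hence the same $X$, while $\kappa$ is strictly smaller for AP. The right side of (4) is strictly increasing in $\kappa$ whenever $\Pr(X\ne0)>0$, which proves the last claim. ∎
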